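\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Vs}{V^{\sharp}}
\newcommand{\qa}{q_\alpha}

\title{The Efficiency Bound for Augmented Inference\\ without Persona-User Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

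\begin{document}
\maketitle

\begin{abstract}
Predictions from persona-based simulations shorten confidence intervals when each persona is matched to its user. This matching is often unavailable. Prediction-powered estimators need it only to tune their weights and to estimate their variance, so one may hope to do without it. We determine exactly how much of their gain survives when predictions and outcomes are observed as two unordered lists. For every joint law of a real prediction and a bounded outcome, we find the smallest local asymptotic width of a uniformly valid confidence interval for the mean, including its constant. Only two features of the law help: (1) its singular part with respect to the product of its marginals, and (2) the partition of the remaining part into disconnected blocks. In particular, for a connected density or rating table, no valid interval improves on the classical one, however close the correlation is to one. The lower bound requires no smoothness, $\chi^2$ or spectral gap condition. We attain it with a procedure that certifies candidate links and blocks from the data, and we prove that no single procedure attains it at all laws.
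\end{abstract}

\section{Introduction}

Human responses are the expensive part of an A/B test. A language model that is given a description of a user, called a persona, can predict that user's response cheaply, but with no guarantee of accuracy. The statistical task is to turn such predictions into shorter confidence intervals that remain valid when the predictions are wrong.

\citet{benomar2026} organize this task around \emph{persona-user alignment}. When each prediction can be attached to an observed response, they use Generalized PPI++ (GPPI), which regresses the response on a transformation of the prediction. Its variance falls far below the classical one when predictions are accurate. They note that a reliable one-to-one mapping is often out of reach, and in that case they keep only the predicted sign of the effect.

This seems to leave much room for improvement. For fixed weights, the GPPI estimator is a combination of three sample averages, and none of them depends on the mapping. Consider the most favorable case without alignment: we simulate exactly the users who take part in the experiment, but their responses come back anonymously. The predictions still contain all the signal that GPPI uses. The only difficulty is to learn from the data how far they can be trusted.

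How much of the gain of GPPI can a valid procedure keep without alignment? We answer this question exactly, for every joint law of the prediction and the outcome.

\paragraph{Prediction-powered inference.}
PPI and PPI++ \citep{angelopoulos2023a,angelopoulos2023b} correct an average of predictions with a labeled sample. GPPI and calibrated PPI \citep{vanderlaan2026} first transform the predictions. With aligned data the best transformation is the conditional mean, and the resulting variance is the semiparametric bound of \citet{robins1994}. We find the counterpart of that bound for unaligned data.

\paragraph{Broken samples.}
Paired data whose pairing is lost are called a broken sample \citep{degroot1980}. \citet{bai2005} and \citet{jiao2025} prove that a fixed, known law can be tested consistently against independence if and only if its $\chi^2$-information is infinite or its maximal correlation is one. \citet{harchaoui2020} prove a contiguity result and develop Hoeffding expansions for square-integrable densities with a spectral gap. These results suggest that nothing is gained at such regular laws. They do not determine the answer in general. We will see that dependence can be detectable and still useless, and that independence is not always the hardest alternative.

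\paragraph{Inference with hidden pairing.}
A standard remedy for an unknown coupling is to use the worst one compatible with the marginals \citep{aronow2014}. Closest to our question, \citet{hang2026} apply this remedy to two-sample tests with hidden pairing. They obtain the minimax detection rate, and they show in a binary model that the coupling cannot be estimated consistently. \citet{chen2026} give worst-case learning rates under partial knowledge of the pairing, and \citet{rigollet2019} recover a monotone regression function from unpaired data when the noise law is known. Our bound is exact at each law, and validity is required without any model for the predictions.

\subsection{Contributions and Organization}

\paragraph{Theoretical contributions.}
\emph{(1) A lower bound at every law.} Section~\ref{sec:lower} defines a variance $\Vs(P)$ and shows that no valid unaligned interval is asymptotically narrower than the normal interval with that variance. For connected densities and rating tables, $\Vs(P)$ is the classical variance. The alignment assumption of GPPI therefore cannot be removed at these laws, even in exchange for a smaller gain.

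\emph{(2) A matching procedure.} Section~\ref{sec:upper} attains $\Vs(P)$ with an unaligned version of GPPI. It uses a dictionary of candidate structures, and it stays valid when all candidates are wrong. Every law is described by some dictionary, and one dictionary describes all finite tables of rational ratings. We also show that every valid procedure fails to gain anything on some perfect predictor.

\paragraph{Examples.}
Section~\ref{sec:examples} evaluates the bound in closed form. In a model where the persona is exactly right with probability $p$ and uninformative otherwise, the usable $R^2$ drops from $p^2$ to $(2p-1)_+^2$. All proofs of the theorems are in the appendix.

\section{Mean estimation with unaligned predictions}\label{sec:lower}

\paragraph{Problem setup.}
Let $F=f(X)$ be the prediction for a user and $Y\in[0,1]$ the outcome. The pair $Z=(F,Y)$ has an arbitrary law $P$ on $\Zc=\R\times[0,1]$, with marginals $P_F$ and $P_Y$. The target is $\theta(P)=\E_P[Y]$, and $\sigma_Y^2=\Var_P(Y)$. We draw $Z_1,\dots,Z_n$ from $P$ and $\tilde F_1,\dots,\tilde F_N$ from $P_F$, all independently, with $N\ge n$ and $r_n=n/N\to r\in(0,1]$.

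If the pairs are observed, the best asymptotic variance of GPPI over all transformations is
\begin{equation}\label{eq:V}
V(P)=\min_{g:\R\to[0,1]}\big\{\Var_P(Y-g(F))+r\Var_P(g(F))\big\}
=\sigma_Y^2-\frac{\Var_P(\E_P[Y\mid F])}{1+r}.
\end{equation}
An \emph{unaligned procedure} is a sequence of intervals $I_n$ computed from the multiset $\{F_1,\dots,F_n\}$, the multiset $\{Y_1,\dots,Y_n\}$, the unlabeled sample, and independent randomness.

\paragraph{Validity and width.}
Fix $\alpha\in(0,1)$ and let $\qa=\Phi^{-1}(1-\alpha/2)$. A procedure is \emph{valid} if
\[
\liminf_{n\to\infty}\ \inf_Q\ \Pbb_Q(\theta(Q)\in I_n)\ge 1-\alpha,
\]
where $Q$ ranges over all laws on $\Zc$. As usual in efficiency theory, we measure performance over shrinking neighborhoods. Let $\Bc_n(P,H)$ be the set of laws $Q\ll P$ with $|dQ/dP-1|\le H/\sqrt n$. The \emph{local width} at $P$ is
\[
W(P)=\sup_{H>0}\ \limsup_{n\to\infty}\ \sup_{Q\in\Bc_n(P,H)}\E_Q\big[\min(\sqrt n\,|I_n|,H)\big].
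\]
For $Q\in\Bc_n(P,H)$, the likelihood ratio of the data has second moment at most $(1+H^2/n)^{n+N}=O(1)$. Events of vanishing probability under $P$ thus have vanishing probability on the whole neighborhood. In particular, if $\sqrt n|I_n|\le c+o_p(1)$ under $P$, then $W(P)\le c$. The classical interval has local width $2\qa\sigma_Y$.

\paragraph{Exact links and blocks.}
Write $P=P_s+P_a$, where $P_s$ is singular and $P_a$ is absolutely continuous with respect to $P_F\otimes P_Y$. The part $P_s$ consists of exact links, such as the mass on a curve $y=G(x)$ when the marginals are continuous.

A pair of Borel sets $(U,U')$ is \emph{closed} for a finite measure $A$ on $\Zc$ if $\one_U(x)=\one_{U'}(y)$ for $A$-almost every $(x,y)$. We call $A$ \emph{connected} if $A(U\times U')\in\{0,A(\Zc)\}$ for every closed pair.

\begin{lemma}[Block decomposition]\label{lem:blocks}
There are at most countably many disjoint sets $\Fc_k\subset\R$ and disjoint sets $\Yc_k\subset[0,1]$ such that the restrictions $A_k$ of $P_a$ to $\Fc_k\times\Yc_k$ are nonzero, connected, and sum to $P_a$. These \emph{blocks} $A_k$ are unique up to order, and each is absolutely continuous with respect to the product of its marginals.
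\end{lemma}

The blocks form the common part of $P_a$ in the sense of \citet{gacs1973}. For a rating table, $P_s=0$ and the blocks are the components of the bipartite graph of cells with positive probability. Define
\[
\Cc(P)=\Big\{P_s+\sum_k B_k:\ B_k\ge0\text{ has the same two marginals as }A_k\Big\},
\qquad
\Vs(P)=\sup_{Q\in\Cc(P)}V(Q).
\]
The laws in $\Cc(P)$ keep the exact links and rearrange each block freely. Clearly $V(P)\le\Vs(P)\le\sigma_Y^2$.

\begin{theorem}[Efficiency bound without alignment]\label{thm:lower}
For every valid unaligned procedure and every law $P$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Lower bound.} $W(P)\ge 2\qa\sqrt{\Vs(P)}$.
\item \textbf{Densities and rating tables.} If $P_s=0$ and $K$ is the index of the block containing $Z$, then
\[
\Vs(P)=\sigma_Y^2-\frac{\Var_P(\E_P[Y\mid K])}{1+r}.
\]
In particular, if $P_s=0$ and $P$ is connected, then $W(P)\ge2\qa\sigma_Y$.
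\end{enumerate}
\end{theorem}

The procedure may be designed with $P$ in mind. The theorem therefore applies even when the analyst also holds population-level advice, up to a correct but untrusted description of the whole joint law. Part (ii) includes connected laws with infinite $\chi^2$-information, whose dependence can be detected with vanishing error.

The proof moves mass along cycles that preserve both marginals, like the moves of \citet{diaconis1998} on contingency tables. An unaligned statistic does not change when observations are re-paired along a cycle. This symmetry turns its first derivative in the coupling into a second derivative in local parameters, in analogy with the Gaussian identity of \citet{plackett1954}. Second derivatives average out under a diffuse prior. Hence the aligned lower bound at any $Q\in\Cc(P)$ can be carried back to $P$.

\section{Mean estimation with certified pairings}\label{sec:upper}

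To match Theorem~\ref{thm:lower}, a procedure must use links and blocks when they are present, and must not be misled when they are absent. We give it candidates and let it check them.

\paragraph{Problem setup.}
A \emph{dictionary} has two parts. The first is an increasing sequence $\Sc_1\subset\Sc_2\subset\cdots$ of classes of Borel subsets of $\Zc$, each of finite VC dimension and containing $\emptyset$. For measurability, each class is indexed in a Borel way by a finite-dimensional parameter. The second is a sequence of triples of Borel sets $(S_l,U_l,U_l')$, with $S_l\subset\Zc$, $U_l\subset\R$ and $U'_l\subset[0,1]$.

Call $S$ \emph{thin} for $P$ if $(P_F\otimes P_Y)(S)=0$. The dictionary \emph{describes} $P$ if:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item for every $\delta>0$, some thin $S\in\bigcup_m\Sc_m$ has $P_s(S^c)\le\delta$;
\item either $P$ has at most one block, or for each block $k$ there is a triple $(S_l,\Fc_k,\Yc_k)$ in the dictionary with $S_l$ thin and $P_s(S_l^c)=0$.
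\end{enumerate}
Every law is described by the dictionary made of its own blocks and a thin set carrying $P_s$. One dictionary can also describe many laws. In the \emph{standard dictionary}, $\Sc_m$ consists of the unions of at most $m$ graphs of polynomials of degree at most $m$, and the triples are all $(\emptyset,U,U')$ with $U,U'$ finite sets of rationals. It describes every finite table of rational ratings. It also describes every law with atomless $P_Y$ and at most one block whose singular part lies on countably many polynomial graphs.

\subsection{Unaligned GPPI with greedy selection}

For $S\subset\Zc$, join $F_i$ to $Y_j$ when $(F_i,Y_j)\in S$, and let $\nu(S)$ be the size of a maximum matching in this bipartite graph. Define $\tilde\nu(S)$ in the same way with $\tilde F_1,\dots,\tilde F_n$ in place of $F_1,\dots,F_n$. The unlabeled predictions can match an outcome only by accident, so they serve as decoys, as in \citet{elias2007}. For the $l$-th triple, put
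\begin{align*}
\hat D_l&=\sum_{i=1}^n\one_{U_l}(F_i)-\sum_{i=1}^n\one_{U'_l}(Y_i)
-\nu\big(S_l\cap(U_l\times (U_l')^c)\big)+\nu\big(S_l\cap(U_l^c\times U_l')\big),\\
\hat s_l&=1+|\hat D_l|+\tilde\nu(S_l),\qquad
E_l=\{(x,y)\notin S_l:\ \one_{U_l}(x)\ne\one_{U'_l}(y)\}.
\end{align*}
A small value of $\hat s_l$ is evidence that few true pairs fall in $E_l$.

Let $g_1=0,g_2,\dots$ enumerate the step functions $\R\to[0,1]$ with rational values and finitely many rational breakpoints. For a permutation $\pi$, let $P_\pi$ be the empirical law of the pairs $(F_i,Y_{\pi(i)})$. The procedure at stage $m$ draws $\zeta$ uniformly from $(0,1/4)$ and $\xi_1,\dots,\xi_m$ uniformly from $(0,1)$, independently, and proceeds as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Accept the triples in $\mathcal A=\{l\le m:\hat s_l\le n^\zeta\}$, and give each pairing the nonnegative penalty
\[
\pen(\pi)=\sup_{S\in\Sc_m}\Big\{\frac{\nu(S)-4\tilde\nu(S)}{n}-P_\pi(S)\Big\}+\sum_{l\in\mathcal A}P_\pi(E_l).
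\]
\item For $j\le m$, let $\hat\tau_j^2$ be the empirical variance of $g_j$ on the unlabeled sample, and compute
\begin{align*}
\hat\theta_j&=\frac1n\sum_{i=1}^nY_i-\frac1n\sum_{i=1}^ng_j(F_i)+\frac1N\sum_{i=1}^Ng_j(\tilde F_i),\\
\hat V_j&=\max_\pi\big\{\Var_{P_\pi}(Y-g_j(F))-m\pen(\pi)\big\}+r_n\hat\tau_j^2.
\end{align*}
\item Select $\hat\jmath=\arg\min_{j\le m}(\hat V_j+\xi_j/m)$ and return the interval $\hat\theta_{\hat\jmath}\pm\qa\sqrt{((\hat V_{\hat\jmath})_+ +1/m)/n}$.
\end{enumerate}
All these quantities can be computed from unaligned data. Step (iii) is the greedy rule of \citet{benomar2026} with a small random perturbation. The randomization replaces sample splitting, which is unavailable because we do not know how to split the two lists compatibly.

\begin{theorem}[Attaining the bound]\label{thm:upper}
For every dictionary there is a sequence $m_n\to\infty$ such that the procedure at stage $m_n$ has the following properties.
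\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Validity.} It is valid over all laws on $\Zc$.
\item \textbf{Robustness.} $W(P)\le2\qa\sigma_Y$ for every $P$.
\item \textbf{Consistency.} $W(P)=2\qa\sqrt{\Vs(P)}$ for every $P$ that the dictionary describes.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} give, for every law $P$,
\[
\min_{\text{valid unaligned procedures}}W(P)=2\qa\sqrt{\Vs(P)}.
\]
The procedure serves to show that the bound is sharp. We make no claim about its running time, and $m_n$ comes from a diagonal argument.

\subsection{Limits of adaptation}

With aligned data, the transformation linking $F$ to $Y$ can be learned without prior knowledge. The next result shows that this fails without alignment, so Theorem~\ref{thm:upper}(iii) cannot hold at all laws at once.

\begin{theorem}[No universal procedure]\label{thm:universal}
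For every valid unaligned procedure there is a law $P$ with $\sigma_Y>0$, under which $F$ has a density at most $2$ on $[0,1]$ and $Y\in\{0,1\}$ is a deterministic function of $F$, such that
\[
\Vs(P)=V(P)=\frac{r}{1+r}\,\sigma_Y^2
\qquad\text{and yet}\qquad W(P)\ge2\qa\sigma_Y.
\]
\end{theorem}

\section{Examples}\label{sec:examples}

We evaluate the bound on four families, all described by the standard dictionary. Write $V=\sigma_Y^2(1-R^2/(1+r))$ and $\Vs=\sigma_Y^2(1-R_\sharp^2/(1+r))$. Table~\ref{tab:ess} reports the effective sample size (ESS) gains $\sigma_Y^2/V-1$ and $\sigma_Y^2/\Vs-1$ for $N=5n$, the ratio in the experiments of \citet{benomar2026}.

\paragraph{Rare errors.}
Let $F$ be a fair bit, and let $Y$ differ from it with probability $\varepsilon\in(0,1/2]$, independently of $F$. Then $R^2=(1-2\varepsilon)^2$. The table is connected, so $R_\sharp^2=0$.

\paragraph{Small errors.}
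Let $Y=(1-\varepsilon)F+\varepsilon F'$, with $F,F'$ independent and uniform on $[0,1]$ and $0<\varepsilon<1$. Then $R^2=(1-\varepsilon)^2/((1-\varepsilon)^2+\varepsilon^2)$. The conditional supports of $Y$ are overlapping intervals, so the density is connected and $R_\sharp^2=0$.

\paragraph{Correct sentiment.}
Let $F$ be uniform on $\{0,\frac13,\frac23,1\}$. With probability $0.9$ let $Y=F$, and otherwise let $Y$ be the other rating on the same side of $1/2$. There are two blocks, $R^2=0.928$, and $R_\sharp^2=0.8$.

\paragraph{Exact hits.}
Let $F$ be uniform on $[0,1]$. With probability $p<1$ let $Y=F$, and otherwise let $Y$ be an independent uniform variable. Then $R^2=p^2$, the singular part is the diagonal, and there is one block. Every $Q\in\Cc(P)$ has correlation at least $p-(1-p)$, so $R_\sharp^2\ge(2p-1)_+^2$. Equality is obtained by putting mass $\min(p,1-p)$ of the block uniformly on the line $y=1-x$ and leaving the rest independent. Unaligned personas thus help if and only if they are exactly right for more than half of the users.

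\begin{table}[h]
\centering
\begin{tabular}{lrr}
\toprule
Law & Aligned & Unaligned\\
\midrule
Rare errors, $\varepsilon=0.01$ & $401\%$ & $0\%$\\
Small errors, $\varepsilon=0.05$ & $492\%$ & $0\%$\\
Correct sentiment & $341\%$ & $200\%$\\
Exact hits, $p=0.9$ & $208\%$ & $114\%$\\
Exact hits, $p=0.5$ & $26\%$ & $0\%$\\
\bottomrule
\end{tabular}
\caption{Optimal asymptotic ESS gains for $N=5n$, computed from the formulas above.}\label{tab:ess}
\end{table}

\section{Conclusion}

We determined the efficiency bound for prediction-powered confidence intervals when the mapping between personas and users is lost. Exact links and disconnected blocks can be certified from two unordered lists, and the dependence inside a block cannot. High accuracy alone therefore gives no first-order gain without alignment. The results concern interval width at a fixed law as $n$ grows. We leave open the regime in which prediction errors vanish with $n$.

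\appendix

\section{Unaligned predictions: the lower bound}

We first prove the block decomposition. We then define an averaged width, bound it below by the aligned variance, and show that rearranging a block cannot increase it.

\subsection{Proof of Lemma~\ref{lem:blocks}}

\begin{proof}
Suppose that a finite measure has a density with respect to $P_F\otimes P_Y$. This density vanishes almost everywhere on the set where one of its marginal densities vanishes. The measure is therefore absolutely continuous with respect to the product of its own marginals. This applies to $P_a$, whose marginals we call $\mu_1,\mu_2$, and to its restrictions.

Closed pairs for $P_a$ are stable under complements and countable unions, so their first components form a $\sigma$-field $\mathcal I$. Suppose that the restriction of $\mu_1$ to $\mathcal I$ has an atomless part of mass $c>0$. Cut it into $m$ sets $U_i\in\mathcal I$ of mass $c/m$. Their partners $U'_i$ have $\mu_2$-mass $c/m$. The set $\bigcup_iU_i\times U'_i$ then has $P_a$-mass $c$ and $(\mu_1\otimes\mu_2)$-mass at most $c^2/m$. As $m\to\infty$ this contradicts absolute continuity.

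Hence $\mathcal I$ is purely atomic. Let $\Fc_k$ be its atoms and $\Yc_k$ their partners, which are disjoint after removing null sets. If $(U,U')$ is closed for $A_k$, then $(U\cap\Fc_k,U'\cap\Yc_k)$ is closed for $P_a$, so $A_k$ is connected. Conversely, in any decomposition as in the lemma the sets $\Fc_k$ are atoms of $\mathcal I$. This gives uniqueness.
\end{proof}

\subsection{Notation and setup}

Fix a valid unaligned procedure and a truncation level $T\ge1$. With $\xi$ standard normal, set
\[
\psi_n=\min(\sqrt n|I_n|,T),\qquad \Psi_n(Q)=\E_Q[\psi_n],\qquad
b(T)=\int_{-T}^T\Pbb(|\xi+t|\le\qa)\,dt.
\]
By Fubini's theorem, $b(T)\uparrow2\qa$ as $T\to\infty$.

Inequalities between measures are setwise. Let $\Hc(Q)$ be the space of signed measures $h$ of total mass zero with $|h|\le cQ$ for some $c$, and let $\|h\|_Q$ be the smallest such $c$. A \emph{prior at $Q$} is a random element $\beta$ of a bounded subset of a finite-dimensional subspace of $\Hc(Q)$. Its \emph{value} is
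\[
\inf_{H>0}\ \liminf_{n\to\infty}\ \inf_{h\in\Hc(Q),\,\|h\|_Q\le H}\ \E_\beta\Big[\Psi_n\Big(Q+\frac{h+\beta}{\sqrt n}\Big)\Big].
\]
Let $M(Q)$ be the supremum of the values of all priors at $Q$, and let
\[
M_*(Q)=\sup_{\varepsilon>0}\ \inf\{M(Q'):\|Q'-Q\|_{\mathrm{TV}}<\varepsilon\}.
\]
The function $M_*$ is lower semicontinuous in total variation. Taking $Q'=Q$ and $h=0$ gives
\begin{equation}\label{eq:MW}
M_*(Q)\le M(Q)\le\sup_H\ \liminf_n\ \sup_{R\in\Bc_n(Q,H)}\Psi_n(R).
\end{equation}

\paragraph{Cycles.}
For $m\ge2$ and points $z_i=(x_i,y_i)$, $i\le m$, define the re-paired points $z_i'=(x_{i+1},y_i)$, where $x_{m+1}=x_1$. Re-pairing is a bijection of $\Zc^m$. For a finite measure $\Gamma$ on $\Zc^m$, write $\law(\cdot)$ for image measures under $\Gamma$, and set
\[
\Gamma'=\law(z_1',\dots,z_m'),\qquad \Lambda_\Gamma=\law(z'_m),\qquad
\Gamma^-=\sum_{i=1}^m\law(z_i),\qquad \Delta_\Gamma=\sum_{i=1}^m\law(z_i')-\Gamma^-.
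\]
Both marginals of $\Delta_\Gamma$ are zero. We use the same definition of $\Delta_\Gamma$ for signed $\Gamma$.

\paragraph{Hoeffding kernels.}
Given a law $R$, let $\varphi(z_1,\dots,z_n)$ be the average of $\psi_n$ over the independent randomness and an unlabeled sample from $R_F$, with the labeled pairs set to $z_1,\dots,z_n$. This function is defined everywhere, and it depends on $R$ only through $R_F$. Put
\[
k_j^R(z_1,\dots,z_j)=\int\varphi\ d\big[(\delta_{z_1}-R)\otimes\cdots\otimes(\delta_{z_j}-R)\otimes R^{\otimes(n-j)}\big].
\]

\subsection{Preliminary lemmas}

The first lemma is the classical aligned bound in the form that we need. Its proof uses the identity of \citet{pratt1961} between length and false coverage.

\begin{lemma}[Aligned bound]\label{lem:aligned}
For every law $Q$, $M_*(Q)\ge b(T)\sqrt{V(Q)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:V}, $V$ is an infimum of uniformly Lipschitz functions of $Q$ in total variation. It is thus continuous, and it suffices to prove the bound for $M$. Assume $V=V(Q)>0$. Let $e(x)=\E_Q[Y\mid F=x]$ and
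\[
s(x,y)=V^{-1/2}\Big(y-e(x)+\frac r{1+r}\big(e(x)-\theta(Q)\big)\Big).
\]
This function is bounded and centered. Direct computation gives
\begin{equation}\label{eq:score}
\E_Q[s^2]+\frac1r\,\E_Q\big[\E_Q[s\mid F]^2\big]=1,\qquad \E_Q[Ys]=\sqrt V.
\end{equation}
Take the prior $\beta=u\,sQ$ with $u$ uniform on $[0,L]$, where $L>2T$. Let $h_n$ be any bounded sequence in $\Hc(Q)$, and put $Q_{n,u}=Q+(h_n+u\,sQ)/\sqrt n$. The mean $\theta(Q_{n,u})$ is affine in $u$ with slope $\sqrt{V/n}$. Let $\mathcal E_{n,v}$ be the event $\{\theta(Q_{n,v})\in I_n\}$. Since $2\sqrt V\le1$, we have $\psi_n\ge\sqrt V\int_{u-T}^{u+T}\one_{\mathcal E_{n,v}}\,dv$ for every $u$. Therefore
\begin{equation}\label{eq:pratt}
\frac1L\int_0^L\Psi_n(Q_{n,u})\,du\ge\frac{\sqrt V}L\int_T^{L-T}\Big(\int_{-T}^T\Pbb_{Q_{n,v+t}}(\mathcal E_{n,v})\,dt\Big)dv.
\end{equation}

Fix $v$ and work under $Q_{n,v}$. By Taylor expansion, \eqref{eq:score} and the central limit theorem for bounded arrays, the log-likelihood ratio of $Q_{n,v+t}$ for the labeled pairs and the unlabeled sample is $t\xi_n-t^2/2+o_p(1)$, uniformly in $|t|\le T$, with $\xi_n\xrightarrow{d}\mathcal N(0,1)$. The integral of the likelihood ratio over $t$ is thus $w(\xi_n)+o_p(1)$, where $w(x)=\int_{-T}^Te^{tx-t^2/2}dt$ is even and increasing in $|x|$.

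Any subsequential limit in law $(\iota,\xi)$ of $(\one_{\mathcal E_{n,v}},\xi_n)$ has $\Pbb(\iota=1)\ge1-\alpha$, by validity. Hence
\[
\E[\iota\, w(\xi)]\ge\E[\one\{|\xi|\le\qa\}w(\xi)]=b(T).
\]
By Fatou's lemma, the inner integral in \eqref{eq:pratt} has lower limit at least $b(T)$. A second application of Fatou's lemma shows that the prior has value at least $(1-2T/L)\,b(T)\sqrt V$. Let $L\to\infty$.
\end{proof}

\begin{lemma}[Re-pairing identity]\label{lem:identity}
Let $R$ be a law and $n\ge m$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|k_j^R\|_{L^2(R^{\otimes j})}\le T\binom nj^{-1/2}$.
\item If $\Delta$ is a signed measure with zero first marginal, the derivative of $\Psi_n$ at $R$ along a segment of laws with direction $\Delta$ is $n\int k_1^R\,d\Delta$.
\item For all $z_1,\dots,z_m\in\Zc$,
\[
\sum_{i=1}^m\big(k_1^R(z_i')-k_1^R(z_i)\big)=\sum_{J\subset[m],\,|J|\ge2}\big(k_{|J|}^R(z_J)-k_{|J|}^R(z'_J)\big).
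\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\varphi$ is symmetric, and orthogonality of its Hoeffding decomposition gives $\sum_j\binom nj\|k_j^R\|^2=\int\varphi^2dR^{\otimes n}\le T^2$. For (ii), $\varphi$ does not change along the segment, and we differentiate the polynomial $t\mapsto\int\varphi\,d(R+t\Delta)^{\otimes n}$. For (iii), writing $\delta_z=(\delta_z-R)+R$ gives
\[
\int\varphi(z_1,\dots,z_m,\cdot)\,dR^{\otimes(n-m)}=\sum_{J\subset[m]}k^R_{|J|}(z_J).
\]
The left side is unchanged by re-pairing, because the procedure is unaligned.
\end{proof}

The next lemma is the main step. It allows the last re-paired point to fall outside the support of $Q$.

\begin{lemma}[Bounded cycles]\label{lem:bounded}
Let $Q$ be a law. Suppose that $\Gamma\ge0$ satisfies $\Gamma^-\le Q/2$, $\Gamma\le C_0Q^{\otimes m}$ and $\Gamma'\le C_0Q^{\otimes(m-1)}\otimes\Lambda_\Gamma$ for some $C_0$. Then $M(Q+\Delta_\Gamma)\le M(Q)$.
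\end{lemma}

\begin{proof}
Write $\Delta=\Delta_\Gamma$, $\Lambda=\Lambda_\Gamma$ and $Q_t=Q+t\Delta$. Below, $C$ depends only on $C_0$, $m$ and $T$. For $t\in[0,1]$,
\[
Q/2+t\Lambda\le Q_t\le C(Q+\Lambda).
\]
Hence the spaces $\Hc(Q_t)$ with $t>0$ coincide, have equivalent norms, and contain $\Hc(Q)$.

Call a law $R$ \emph{$t$-admissible} if $R\ge(Q+t\Lambda)/4$, where $t\in(0,1]$. Then $\Gamma\le CR^{\otimes m}$ and $\Gamma'\le(C/t)R^{\otimes m}$. Integrate Lemma~\ref{lem:identity}(iii) against $g\Gamma$, for a bounded function $g$. By Cauchy--Schwarz and Lemma~\ref{lem:identity}(i), the term indexed by $J$ is at most $C\|g\|_\infty t^{-1/2}n^{-|J|/2}$ in absolute value. This yields
\begin{align}
\Big|n\int k_1^R\,d\Delta_{g\Gamma}\Big|&\le C\|g\|_\infty t^{-1/2},\label{eq:first}\\
\Big|n\int k_1^R\,d\Delta-n\int k_2^R\,dG\Big|&\le C(tn)^{-1/2},
\qquad G=\frac12\sum_{i\ne j}\big(\law(z_i,z_j)-\law(z_i',z_j')\big).\label{eq:second}
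\end{align}
Fix $\tau\in(0,1)$. The lemma follows from the next two steps by letting $\tau\to0$.

\paragraph{Step 1: $M(Q_1)\le M(Q_\tau)$.}
The measure $G$ has a bounded density $\gamma$ with respect to $Q_1^{\otimes2}$. Let $\Pi$ be conditional expectation given $F$ in $L^2(Q_1)$. Re-pairing only permutes the $x_i$, so the image of $G$ under $(z,\bar z)\mapsto(x,\bar x)$ is zero. Thus $(\Pi\otimes\Pi)\gamma=0$.

Given $\eta>0$, approximate $\gamma$ within $\eta$ in $L^2(Q_1^{\otimes2})$ by a finite sum of products of bounded functions. Then apply the orthogonal projection
\[
\mathrm{Id}-\Pi\otimes\Pi=(\mathrm{Id}-\Pi)\otimes \mathrm{Id}+\Pi\otimes(\mathrm{Id}-\Pi).
\]
The result is still within $\eta$ of $\gamma$, and each of its products has a factor annihilated by $\Pi$. Against a symmetric kernel we may put this factor first. We obtain signed measures $a_l,b_l$, $l\le p$, with bounded $Q_1$-densities, such that each $a_l$ has zero first marginal and
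\begin{equation}\label{eq:approx}
\Big|\int k\,dG-\sum_{l=1}^p\int k\,d(a_l\otimes b_l)\Big|\le\eta\|k\|_{L^2(Q_1^{\otimes2})}
\quad\text{for all symmetric }k.
\end{equation}

Let $\beta'=\sum_lu_la_l$ with $u$ uniform on $[0,L]^p$, and consider
\[
R=Q_t+(h+\beta')/\sqrt n,\qquad t\in[\tau,1],\quad h\in\Hc(Q_1),\quad\|h\|_{Q_1}\le H.
\]
For large $n$ all these laws are $\tau$-admissible. They then satisfy $R\ge c_\tau Q_1$, with $c_\tau>0$ independent of $\eta$, $L$ and $H$. By Lemma~\ref{lem:identity}(i), $n\|k_2^R\|_{L^2(Q_1^{\otimes2})}\le C_\tau$, and the functions $J_l=\sqrt n\int k_1^R\,db_l$ are bounded by a constant independent of $n$, $L$ and $H$. Changing $u_l$ does not change $R_F$, and hence does not change $\varphi$. Differentiating the definition of $k_1^R$ gives
\[
\frac{\partial J_l}{\partial u_l}=(n-1)\int k_2^R\,d(a_l\otimes b_l)-b_l(\Zc)\int k_1^R\,da_l
=n\int k_2^R\,d(a_l\otimes b_l)+O(n^{-1/2}).
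\]
The average of the left side over $u_l\in[0,L]$ is at most $2\sup|J_l|/L$ in absolute value. Combining this with Lemma~\ref{lem:identity}(ii), \eqref{eq:second} and \eqref{eq:approx}, we get
\[
\Big|\frac{d}{dt}\E_{\beta'}[\Psi_n(R)]\Big|\le C_\tau\eta+\frac{C_{\tau,\eta}}L+o(1),
\]
uniformly in $t$ and $h$. Given $\varepsilon>0$, choose $\eta$ and then $L$ so that the first two terms sum to at most $\varepsilon$. This choice does not depend on $H$.

Now let $\beta$ be any prior at $Q_1$, independent of $\beta'$. Integrate the last bound over $t\in[\tau,1]$, with $h+\beta$ in place of $h$. Uniformly over bounded $h$,
\[
\E\Big[\Psi_n\Big(Q_\tau+\frac{h+\beta+\beta'}{\sqrt n}\Big)\Big]\ge
\E\Big[\Psi_n\Big(Q_1+\frac{(h+\beta')+\beta}{\sqrt n}\Big)\Big]-\varepsilon-o(1).
\]
Conditionally on $\beta'$, the shift $h+\beta'$ is bounded. So the expectation on the right is at least the value of $\beta$, up to $o(1)$. The value of $\beta+\beta'$ at $Q_\tau$ is therefore at least the value of $\beta$ at $Q_1$ minus $\varepsilon$.

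\paragraph{Step 2: $M(Q_\tau)\le M(Q)+2C\sqrt\tau$.}
Every $\beta\in\Hc(Q_\tau)$ equals $g\cdot(Q+\Lambda)$ for a bounded function $g$. Define
\[
\beta^\circ=\beta-\Delta_{g(z_m')\Gamma}.
\]
In $\Delta_{g(z_m')\Gamma}$, the point $z_m'$ contributes $g\Lambda$, and every other point contributes a measure with bounded $Q$-density. So $\beta\mapsto\beta^\circ$ is a linear map into $\Hc(Q)$. It sends priors at $Q_\tau$ to priors at $Q$.

Fix a prior $\beta$ at $Q_\tau$ and let $h$ range over a bounded subset of $\Hc(Q)$. For large $n$, the law $Q_t+(h+\beta^\circ)/\sqrt n$ is $t$-admissible simultaneously for all $t\in(0,\tau]$. By Lemma~\ref{lem:identity}(ii) and \eqref{eq:first},
\[
\Big|\Psi_n\Big(Q+\frac{h+\beta^\circ}{\sqrt n}\Big)-\Psi_n\Big(Q_\tau+\frac{h+\beta^\circ}{\sqrt n}\Big)\Big|\le\int_0^\tau Ct^{-1/2}dt=2C\sqrt\tau.
\]
The segment from $Q_\tau+(h+\beta^\circ)/\sqrt n$ to $Q_\tau+(h+\beta)/\sqrt n$ has direction $n^{-1/2}\Delta_{g(z_m')\Gamma}$, and it is $\tau$-admissible for large $n$. By \eqref{eq:first}, $\Psi_n$ changes by $O(n^{-1/2})$ along it. Hence the value of $\beta^\circ$ at $Q$ is at least the value of $\beta$ at $Q_\tau$ minus $2C\sqrt\tau$.
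\end{proof}

\begin{lemma}[General cycles]\label{lem:general}
Let $Q$ be a law. Suppose that $\Gamma\ge0$ satisfies $\Gamma^-\le Q/4$, $\Gamma\ll Q^{\otimes m}$ and $\Gamma'\ll Q^{\otimes(m-1)}\otimes\Lambda_0$ for some law $\Lambda_0$. Then $M_*(Q+\Delta_\Gamma)\le M_*(Q)$.
\end{lemma}

\begin{proof}
Choose laws $Q^j\to Q$ in total variation with $M(Q^j)\to M_*(Q)$. Let $D_j$ be the positive set in a Hahn decomposition of $Q^j-Q/2$. Then $Q(D_j^c)\le2(Q-Q^j)(D_j^c)\to0$. We restrict $\Gamma$ three times.

First, keep the tuples for which $z_1,\dots,z_m,z'_1,\dots,z'_{m-1}$ all lie in $D_j$. By absolute continuity the lost mass tends to zero. The restricted measure $\bar\Gamma$ satisfies $\bar\Gamma^-\le Q^j/2$, $\bar\Gamma\ll(Q^j)^{\otimes m}$ and $\bar\Gamma'\ll(Q^j)^{\otimes(m-1)}\otimes\Lambda_0$.

Second, keep the tuples at which the two corresponding densities are at most $C_j$, where $C_j$ is so large that the lost mass is at most $1/j$.

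Third, let $\lambda$ be the $\Lambda_0$-density of $\law(z_m')$ under the current measure, and keep the tuples with $\lambda(z'_m)\ge1/j$. This loses mass at most $1/j$ and leaves $\lambda$ unchanged on $\{\lambda\ge1/j\}$.

The resulting measure $\Gamma_j$ satisfies the hypotheses of Lemma~\ref{lem:bounded} at $Q^j$, with $C_0=jC_j$. So $M(Q^j+\Delta_{\Gamma_j})\le M(Q^j)$. Since $Q^j+\Delta_{\Gamma_j}\to Q+\Delta_\Gamma$ in total variation, the claim follows.
\end{proof}

\begin{lemma}[Rearranging one block]\label{lem:oneblock}
Let $A$ and $B$ be laws with the same marginals $\mu_1,\mu_2$, both absolutely continuous with respect to $\mu=\mu_1\otimes\mu_2$, and let $A$ be connected. If $p\in(0,1]$ and $Q^\circ\ge0$ has mass $1-p$, then
\[
M_*(Q^\circ+pB)\le M_*(Q^\circ+p\mu)\le M_*(Q^\circ+pA).
\]
\end{lemma}

\begin{proof}
\textbf{From $A$ to the product.}
Let $a=dA/d\mu$, and let $\Gamma$ have density
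\[
\prod_{i=1}^ma(x_i,y_i)\prod_{i=1}^{m-1}a(x_{i+1},y_i)
\]
with respect to $\mu^{\otimes m}$. It is the law of the stationary chain $x_1,y_1,x_2,\dots,y_m$ that alternates between the two conditional distributions of $A$. Each $z_i$, and each $z'_i$ with $i<m$, has law $A$. Let $A^{(m)}$ be the law of $z_m'=(x_1,y_m)$. Then
\[
\Gamma^-=mA,\qquad\Delta_\Gamma=A^{(m)}-A,\qquad\Gamma\ll A^{\otimes m},\qquad\Gamma'\ll A^{\otimes(m-1)}\otimes\mu.
\]
Put $Q_t=Q^\circ+p((1-t)A+tA^{(m)})$ and fix $t_1<1$. For $t\le t_1$ and $\varepsilon\le p(1-t_1)/(4m)$, Lemma~\ref{lem:general} applies to $Q_t$ and $\varepsilon\Gamma$, and gives $M_*(Q_{t+\varepsilon/p})\le M_*(Q_t)$. Finitely many such steps give $M_*(Q_{t_1})\le M_*(Q_0)$. Letting $t_1\to1$, lower semicontinuity yields $M_*(Q^\circ+pA^{(m)})\le M_*(Q^\circ+pA)$.

By lower semicontinuity again, it remains to show that $A^{(m)}\to\mu$ in total variation. The operator $\mathcal Tg=\E_A[\E_A[g(Y)\mid F]\mid Y]$ is a self-adjoint, positive semidefinite contraction of $L^2(\mu_2)$. If $\mathcal Tg=g$, then $\E_A[g(Y)\mid F]$ has the same norm as $g(Y)$, so $g(Y)$ is almost surely a function of $F$. Its level sets give closed pairs, so $g$ is constant by connectedness. The spectral theorem now gives $\mathcal T^mg\to\int g\,d\mu_2$ in $L^2$. Since $\mathcal T$ also contracts $L^1$, the same convergence holds in $L^1$ for every $g\in L^1$. Given $x_1=x$, the $\mu_2$-density of $y_m$ is $\mathcal T^{m-1}a(x,\cdot)$, which tends to $1$ in $L^1$. Dominated convergence in $x$ proves the claim.

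\textbf{From the product to $B$.}
Take $m=2$ and define $\Gamma$ by $\Gamma'=B\otimes B$. Then $\Gamma^-=2\mu$ and $\Delta_\Gamma=2(B-\mu)$, and both $\Gamma$ and $\Gamma'$ are absolutely continuous with respect to $\mu^{\otimes2}$. Apply Lemma~\ref{lem:general} in small steps along $Q^\circ+p((1-t)\mu+tB)$, and let $t\to1$ as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\textbf{Part (i).}
Let $Q=P_s+\sum_kB_k\in\Cc(P)$, and cut $[0,1]$ into finitely many intervals of length at most $\delta$. Obtain $B_k^\delta$ from $B_k$ by redrawing $y$ from the second marginal of $B_k$, conditioned on the interval that contains $y$. Then $B_k^\delta$ has the same marginals as $A_k$. It is a finite sum of product measures, so it is absolutely continuous with respect to the product of these marginals.

Let $Q^\delta=P_s+\sum_kB_k^\delta$. Replace $A_k$ by $B_k^\delta$ one block at a time, using Lemma~\ref{lem:oneblock}. The resulting laws converge to $Q^\delta$ in total variation. By lower semicontinuity and Lemma~\ref{lem:aligned},
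\[
M_*(P)\ge M_*(Q^\delta)\ge b(T)\sqrt{V(Q^\delta)}.
\]
Redrawing moves $Y$, and hence $\E[Y\mid F]$, by at most $\delta$. So $V(Q^\delta)\to V(Q)$ as $\delta\to0$. Taking the supremum over $Q$ and using \eqref{eq:MW}, we obtain
\begin{equation}\label{eq:fixedT}
\sup_H\ \liminf_n\ \sup_{R\in\Bc_n(P,H)}\Psi_n(R)\ge b(T)\sqrt{\Vs(P)}.
\end{equation}
The left side is at most $W(P)$. Let $T\to\infty$.

\textbf{Part (ii).}
Under every $Q\in\Cc(P)$, the index $K$ is a function of $F$, and $(K,Y)$ has the same law as under $P$. Hence $\Var_Q(\E_Q[Y\mid F])\ge\Var_P(\E_P[Y\mid K])$. Equality holds when every $B_k$ is a product measure.
\end{proof}

\section{Certified pairings: the upper bound}

We prove one lemma for each kind of certificate and one for the choice of transformation. Let $P_n$ be the unobserved empirical law of the true pairs. Let $\nu^{\mathrm{off}}(S)$ be defined like $\nu(S)$, after deleting the true edges $(F_i,Y_i)$. Then
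\begin{equation}\label{eq:sandwich}
nP_n(S)\le\nu(S)\le nP_n(S)+\nu^{\mathrm{off}}(S).
\end{equation}

\subsection{Preliminary lemmas}

\begin{lemma}[Decoys bound false links]\label{lem:decoy}
Under every law:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For each $S$, $\E[\nu^{\mathrm{off}}(S)]\le4\E[\tilde\nu(S)]$ and $\Var(\tilde\nu(S))\le2\E[\tilde\nu(S)]$.
\item If $\Sc$ has VC dimension $d$, then $\E\sup_{S\in\Sc}\{\nu^{\mathrm{off}}(S)-4\tilde\nu(S)\}\le4\sqrt{2nd\log(2n^2+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use decoupling by a random split \citep{delapena1999}. For $J\subset[n]$, let $\nu_J(S)$ be the matching number between $(F_i)_{i\in J}$ and $(Y_j)_{j\notin J}$, and define $\tilde\nu_J(S)$ with $(\tilde F_i)_{i\in J}$ instead. A uniformly random $J$ retains each edge $(i,j)$, $i\ne j$, with probability $1/4$. Since also $\tilde\nu_J\le\tilde\nu$,
\[
\nu^{\mathrm{off}}(S)-4\tilde\nu(S)\le4\,\E_J[\nu_J(S)-\tilde\nu_J(S)].
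\]
Fix $J$. Swapping $F_i$ with $\tilde F_i$ for any set of indices in $J$ preserves the joint law of the variables that enter $\nu_J$ and $\tilde\nu_J$. So $\nu_J(S)-\tilde\nu_J(S)$ has mean zero, which gives the first claim in (i).

For (ii), condition on the data and perform the swaps by independent fair coins. The difference $\nu_J(S)-\tilde\nu_J(S)$ is then centered, and each coin changes it by at most $2$. By the bounded differences inequality, it is sub-Gaussian with variance proxy $n$. It depends on $S$ only through the trace of $S$ on at most $2n^2$ points. By Sauer's lemma there are at most $(2n^2+1)^d$ traces, and the maximal inequality for sub-Gaussian variables gives (ii).

Finally, $\tilde\nu(S)$ is a function of $2n$ independent vertices. Deleting a vertex lowers it by at most one, and only the $2\tilde\nu(S)$ vertices of a fixed maximum matching can lower it. The Efron--Stein inequality gives the variance bound.
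\end{proof}

\begin{lemma}[Counts certify blocks]\label{lem:counts}
Fix a triple and drop its index $l$. For every sequence of laws $Q_n$ there are deterministic numbers $s_n\in[1,2n+1]$ such that $nQ_n(E)\le s_n^2$ and $\log(\hat s/s_n)=O_p(1)$ under $Q_n$.
\end{lemma}

\begin{proof}
Let $D=\sum_i\one\{Z_i\notin S\}(\one_U(F_i)-\one_{U'}(Y_i))$. By \eqref{eq:sandwich}, $\hat D-D$ is a difference of two numbers in $[0,\nu^{\mathrm{off}}(S)]$. So $|\hat D-D|\le\nu^{\mathrm{off}}(S)$. Put
\[
\rho_n=(\E[D^2])^{1/2},\qquad d_n=\E[\tilde\nu(S)],\qquad s_n=1+\rho_n+d_n.
\]
The summands of $D$ are i.i.d.\ with second moment $Q_n(E)$, so $\rho_n^2\ge nQ_n(E)$. By Lemma~\ref{lem:decoy}(i), $\E[\hat s]\le1+\rho_n+5d_n$, and hence $\hat s=O_p(s_n)$.

For the reverse bound, Lemma~\ref{lem:decoy}(i) and Chebyshev's inequality give $d_n=O_p(1+\tilde\nu(S))$. We also have $\rho_n=O_p(1+|D|)$. Indeed, the summands of $D$ are bounded. Along any subsequence with $\rho_n\to\infty$, Lindeberg's theorem gives a further subsequence on which $D/\rho_n$ converges to $\mathcal N(a,b^2)$ with $a^2+b^2=1$. This law has no atom at zero, even when $b=0$. Finally, $|D|\le|\hat D|+\nu^{\mathrm{off}}(S)=|\hat D|+O_p(d_n)$. Together these bounds give $s_n=O_p(\hat s)$.
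\end{proof}

\begin{lemma}[Optimal transformation]\label{lem:minimax}
Let $v^\sharp(g)=\sup_{Q\in\Cc(P)}\Var_Q(Y-g(F))+r\Var_P(g(F))$. Then $\inf_jv^\sharp(g_j)\le\Vs(P)$.
\end{lemma}

\begin{proof}
All laws in $\Cc(P)$ have the marginals of $P$. The functions $e_Q=\E_Q[Y\mid F]-\theta(P)$ thus form a convex subset of $L^2(P_F)$. Let $e^*$ be the element of smallest norm in its closure, so that $\langle e_Q,e^*\rangle\ge\|e^*\|^2$ for all $Q\in\Cc(P)$. The function $g^*=(e^*+\theta(P))/(1+r)$ takes values in $[0,1]$, and
\[
v^\sharp(g^*)=\sup_{Q\in\Cc(P)}\Big\{\sigma_Y^2-\frac{2\langle e_Q,e^*\rangle}{1+r}+\frac{\|e^*\|^2}{1+r}\Big\}
\le\sigma_Y^2-\frac{\|e^*\|^2}{1+r}=\Vs(P).
\]
The map $v^\sharp$ is continuous in $L^2(P_F)$, and the functions $g_j$ approximate $g^*$ in that space.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\textbf{Part (i): Validity.}
First fix the stage $m$, and let $Q_n$ be any sequence of laws. It suffices to show that every subsequence has a further subsequence on which the lower limit of the coverage is at least $1-\alpha$.

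For a fixed set $\mathcal A_0\subset[m]$, let $\hat V_j^{\mathcal A_0}$ be $\hat V_j$ computed with $\mathcal A_0$ in place of $\mathcal A$. It is bounded by a constant depending on $m$. Changing one labeled pair or one unlabeled point changes each matching number by at most two, and it moves at most two atoms of each $P_\pi$. So it changes $\hat V_j^{\mathcal A_0}$ by $O(1/n)$. By the Efron--Stein inequality, $\Var(\hat V_j^{\mathcal A_0})=O(1/n)$. Using also Lemma~\ref{lem:counts}, we can pass to a subsequence on which, for all $j,l\le m$ and all $\mathcal A_0$,
\[
\hat V_j^{\mathcal A_0}\xrightarrow{p}v_j^{\mathcal A_0},\qquad
\frac{\log\hat s_l}{\log n}\xrightarrow{p}c_l,\qquad
\Var_{Q_n}(Y-g_j(F))+r\Var_{Q_n}(g_j(F))\to v_j,
\]
with deterministic limits.

Condition on $(\zeta,\xi_1,\dots,\xi_m)$. Almost surely $\zeta$ differs from every $c_l$. Then $\mathcal A$ equals $\mathcal A_0=\{l:c_l<\zeta\}$ with probability tending to one. Almost surely $v_j^{\mathcal A_0}+\xi_j/m$ has a unique minimizer $j^*$, and then $\hat\jmath=j^*$ with probability tending to one. The index $j^*$ does not depend on the data, so
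\[
\sqrt n\big(\hat\theta_{\hat\jmath}-\theta(Q_n)\big)\xrightarrow{d}\mathcal N(0,v_{j^*}).
\]
For $l\in\mathcal A_0$ we have $c_l<1/4$, and Lemma~\ref{lem:counts} gives $Q_n(E_l)\le n^{-1/2}$ for large $n$. With \eqref{eq:sandwich} and Lemma~\ref{lem:decoy}(ii), this shows that the true pairing has penalty $o_p(1)$. Evaluating the maximum in $\hat V_{j^*}$ at the true pairing gives $\hat V_{j^*}\ge v_{j^*}-o_p(1)$. The conditional coverage thus has lower limit at least $1-\alpha$. The term $1/m$ in the interval covers the case $v_{j^*}=0$. Fatou's lemma removes the conditioning.

Each fixed stage is therefore valid. Choose $n_1<n_2<\cdots$ such that stage $m$ has coverage at least $1-\alpha-1/m$ under every law when $n\ge n_m$. Set $m_n=\max\{m:n_m\le n\}$, with $m_n=1$ for $n<n_1$.

\textbf{Part (ii): Robustness.}
The selection rule gives
\begin{equation}\label{eq:greedy}
\hat V_{\hat\jmath}\le\hat V_j+1/m_n\qquad\text{for all }j\le m_n.
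\end{equation}
Since $g_1=0$ and penalties are nonnegative, $\hat V_1$ is at most the empirical variance of $Y$. The claim follows.

\textbf{Part (iii): Consistency.}
Work under $P$, and fix $j$ and $\delta>0$. Choose a thin $S\in\bigcup_m\Sc_m$ with $P_s(S^c)\le\delta$, and choose $k_0$ so that the blocks with $k>k_0$ have total mass at most $\delta$. Let $S^*$ be a thin set carrying $P_s$. Call an index $i$ \emph{singular} if $Z_i\in S^*$, and \emph{of type $k$} if $Z_i\in(\Fc_k\times\Yc_k)\setminus S^*$. Almost surely every index is singular or has a type.

A fixed thin set almost surely contains no pair $(F_i,Y_{i'})$ with $i\ne i'$, and no pair $(\tilde F_i,Y_{i'})$. This has two consequences for large $n$. First,
\[
\nu(S)-4\tilde\nu(S)-nP_\pi(S)=\#\{i:Z_i\in S,\ \pi(i)\ne i\}.
\]
So every $\pi$ moves at most $n(\pen(\pi)+\delta+o_p(1))$ singular indices, with $o_p(1)$ independent of $\pi$. The same bound holds for the number of nonsingular indices sent to singular ones. Second, if there are at least two blocks, the triples of the blocks $k\le k_0$ have $\hat s_l=1$ and are accepted. If $i$ has type $k\le k_0$ and $\pi(i)$ has another type, then $(F_i,Y_{\pi(i)})$ lies in the set $E_l$ of block $k$. There are at most $n\pen(\pi)$ such indices, and none if there is at most one block.

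Consequently, apart from at most $n(3\pen(\pi)+3\delta+o_p(1))$ exceptions, each index is either singular and fixed by $\pi$, or has a type $k\le k_0$ that $\pi$ preserves. By changing $\pi$ only at the exceptions, we obtain a permutation $\pi'$ that preserves each type $k\le k_0$ and fixes all other indices. The mean of $Y-g_j(F)$ does not depend on the pairing, and $(Y-g_j(F))^2\in[0,1]$. So, once $m_n\ge3$,
\[
\Var_{P_\pi}(Y-g_j(F))-m_n\pen(\pi)\le\Var_{P_{\pi'}}(Y-g_j(F))+3\delta+o_p(1).
\]

Among such permutations $\pi'$, the variance is largest when the values $g_j(F_i)$ and $Y_i$ are sorted in opposite orders within each type $k\le k_0$. Empirical quantile functions of bounded variables converge in $L^2$. This largest variance therefore converges to $\Var_Q(Y-g_j(F))$, where $Q\in\Cc(P)$ couples $g_j(F)$ and $Y$ in opposite orders in the blocks $k\le k_0$ and agrees with $P$ elsewhere. As $\delta$ is arbitrary, $\hat V_j\le v^\sharp(g_j)+o_p(1)$.

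By \eqref{eq:greedy} and Lemma~\ref{lem:minimax}, $\sqrt n|I_n|\le2\qa\sqrt{\Vs(P)}+o_p(1)$ under $P$. Hence $W(P)\le2\qa\sqrt{\Vs(P)}$, and Theorem~\ref{thm:lower} gives equality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

The proof combines \eqref{eq:fixedT} with a Baire category argument, in the tradition of \citet{lecam1960}.

\begin{proof}
Let $\mathcal K$ be the set of pairs $(p_0,p_1)\in L^2[0,1]^2$ with $p_0,p_1\ge0$, $p_0+p_1\le2$ and $\int(p_0+p_1)=1$. We identify a pair with the law $P(dx\times\{y\})=p_y(x)\,dx$. In the weak topology, $\mathcal K$ is compact and metrizable, and the standard deviation $\sigma_Y(P)$ is continuous. For fixed $n$ and $T$, so is $\Psi_n(P)$, because tensor products of bounded, weakly convergent sequences converge weakly.

For each rational $\kappa\in(0,1)$, fix a truncation level $T$ with $b(T)>2\qa\kappa$. For each integer $n_0$, define the closed set
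\[
\mathcal K_{\kappa,n_0}=\{P\in\mathcal K:\ \Psi_n(P)\le2\qa\kappa\,\sigma_Y(P)\text{ for all }n\ge n_0\}.
\]
Suppose that it has an interior point. Mixing this point slightly with $(1/2,1/2)$ gives an interior point $P$ with $p_0,p_1>0$ and $\sup(p_0+p_1)<2$. This law has no singular part and is connected, so $\Vs(P)=\sigma_Y^2(P)>0$. For each $H$, the sets $\Bc_n(P,H)$ shrink to $P$ in norm and eventually lie in $\mathcal K_{\kappa,n_0}$. Then \eqref{eq:fixedT} gives $b(T)\le2\qa\kappa$, a contradiction. Thus $\mathcal K_{\kappa,n_0}$ is nowhere dense.

For each integer $k\ge1$, the set $\{\int\min(p_0,p_1)\ge1/k\}$ is convex and norm closed, hence weakly closed. It is nowhere dense, because the laws with $p_0p_1=0$ are dense. To see this, cut $[0,1]$ into short intervals. In each interval, give the whole density $p_0+p_1$ to the label $0$ on a left part and to the label $1$ on the rest, keeping the two masses unchanged. These laws converge weakly to $(p_0,p_1)$. The closed set $\{\sigma_Y=0\}$ is also nowhere dense.

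By Baire's theorem, some $P\in\mathcal K$ lies outside all of these countably many sets. It has $\sigma_Y>0$ and $p_0p_1=0$ almost everywhere, so $Y$ is a function of $F$. Its two blocks are given by the two values of $Y$, and Theorem~\ref{thm:lower}(ii) gives $\Vs(P)=V(P)=r\sigma_Y^2/(1+r)$. Finally, for each $\kappa$ we have $\Psi_n(P)>2\qa\kappa\sigma_Y$ for infinitely many $n$. Hence $W(P)\ge2\qa\sigma_Y$.
\end{proof}

\end{document}
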